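# Sinkhorn EM can be quartically faster than EM, and no more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn EM (sEM) fits a mixture with known weights by solving an entropic optimal transport problem in each E-step. Mena, Nejatbakhsh, Varol and Niles-Weed showed that its loss is at least as curved at the truth as the negative log-likelihood, and observed that it needs fewer iterations than EM. We determine how large this gain can be for Gaussian location mixtures in the population limit, measuring speed by the local relaxation time. We construct equally weighted mixtures on which sEM has relaxation time $T\to\infty$ and EM has relaxation time at least $cT^4/\log T$. We then prove that the exponent is optimal: in any fixed dimension, for any number and placement of comparably weighted components, the relaxation time of EM is at most $T^4$ times a polylogarithmic factor. Without a condition on the weights, no bound in terms of $T$ exists. For every mixture, the gain is at most the relaxation time of the inner Sinkhorn loop.

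**Keywords:** EM algorithm, Gaussian mixtures, entropic optimal transport, rate of convergence, Hermite interpolation.

## 1. Introduction

The EM algorithm (Dempster et al., 1977) is slow when the components of a mixture overlap. When the mixing weights are known, one may hope to use them to go faster. The Sinkhorn EM algorithm studied by Mena et al. (2020) does so by forcing the responsibilities of each component to average to its known weight. Those authors prove that the constraint adds curvature at the true parameter. They also report that sEM takes fewer iterations than vanilla EM (vEM), which holds the weights fixed, and overparameterized EM (oEM), which re-estimates them.

These results do not say how much can be gained. They are consistent with a gain that never exceeds a constant factor, and also with an exponential one.

We show that the answer is a fourth power. Let $T_{\rm sEM}$ and $T_{\rm vEM}$ be the relaxation times of the two algorithms, which are essentially the numbers of iterations needed to shrink a small error by a factor of $e$. For equally weighted Gaussian mixtures in any fixed dimension,
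$$T_{\rm sEM}\le T_{\rm vEM}\le T_{\rm sEM}^{\,4+o(1)}\qquad(T_{\rm sEM}\to\infty),$$
uniformly in the number of components and their positions, and the exponent 4 is attained.

**Our contributions**

- We express both relaxation times as costs of one interpolation problem, and deduce that their ratio is at most the relaxation time of Sinkhorn's algorithm (Section 2).
- We show that sEM is quartically faster than vEM on an evenly spaced chain of Gaussians (Section 3).
- We prove the matching limit for all mixtures with comparable weights, together with a sixth-power limit for oEM. A three-component example shows that a condition on the weights is needed (Section 4).

All proofs are in the appendices.

### 1.1 Related work

The closest results are Proposition 2 and Theorem 3 of Mena et al. (2020). The first is the curvature comparison. The second shows, for a one-parameter mixture of two Gaussians, that sEM is never slower than vEM from a range of initializations. Mena (2026) develops these results and shows that the entropic loss avoids certain spurious stationary points of the likelihood. Gonzalez and Mena (2026) prove local contraction and finite-sample bounds for sEM with two separated components. To our knowledge, no earlier work proves a polynomial separation between the local rates of sEM and EM, or a polynomial limit on it.

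The description of the local rate of EM by missing information goes back to Dempster et al. (1977). Its dependence on overlap and on unequal weights is studied by Ma et al. (2000) and Naim and Gildea (2012). Overparameterized EM is analyzed by Xu et al. (2018). The local rate of Sinkhorn's algorithm is classical (Soules, 1991; Knight, 2008).

Our proofs borrow three ideas. The example rests on the fact that the trapezoidal rule is exact on twice the band of frequencies that its nodes can interpolate (Trefethen and Weideman, 2014). The upper bound squares Lagrange functions, as in the classical Hermite interpolation formula. It also uses logarithmic convexity for the heat equation (Agmon and Nirenberg, 1963), with a complex-time Gaussian weight in the spirit of Coulhon and Sikora (2008). Interpolation has been used to bound distances between Gaussian mixtures by Wu and Yang (2020) and Gassiat and Naulet (2026). Their bounds depend on the number of components, whereas ours compares two rates on the same arbitrary mixture.

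### 1.2 The algorithms and their relaxation times

Fix $K\ge2$ distinct centers $\theta^*=(\mu_1,\dots,\mu_K)$ in $\mathbb R^d$ and positive weights $\alpha_k$ summing to one. Let $\mathbb P(X=k)=\alpha_k$, and let $Y\sim\mathcal N(\mu_k,I_d)$ given $X=k$. We write $\phi$ for the standard Gaussian density and $q=\sum_k\alpha_k\phi(\cdot-\mu_k)$ for the density of $Y$. A vector $w\in\mathbb R^K$ is *centered* if $\sum_k\alpha_kw_k=0$.

For candidate centers $\theta$ and a centered tilt $w$, define
$$r_k(y)=\frac{\alpha_ke^{w_k}\phi(y-\theta_k)}{\sum_j\alpha_je^{w_j}\phi(y-\theta_j)},\qquad m_k(\theta,w)=\mathbb E\,r_k(Y),\qquad M_k(\theta,w)=\frac{\mathbb E[Yr_k(Y)]}{m_k(\theta,w)}.$$
The population algorithms are the following maps. Logarithms and quotients act coordinatewise, and tilts are recentered after each update.

- **vEM:** $\theta\mapsto M(\theta,0)$.
- **oEM:** $(\theta,w)\mapsto\big(M(\theta,w),\,\log(m(\theta,w)/\alpha)\big)$.
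- **sEM:** $\theta\mapsto M(\theta,w(\theta))$, where $w(\theta)$ is the unique centered solution of $m(\theta,w)=\alpha$.

The tilt $w(\theta)$ is the semi-dual potential of the entropic transport problem. Sinkhorn's algorithm computes it by iterating $w\mapsto w-\log(m(\theta,w)/\alpha)$.

An iteration has *relaxation time* $T$ at a fixed point if its Jacobian there has spectral radius $1-1/T<1$. All nearby initializations then converge, and the supremum of $\limsup_n\|\text{error}_n\|^{1/n}$ over convergent orbits is exactly $1-1/T$ (Ortega and Rheinboldt, 1970, §10.1). We write $T_{\rm vEM}$, $T_{\rm oEM}$ and $T_{\rm sEM}$ for the relaxation times at the truth, and $T_{\rm Sink}$ for that of Sinkhorn's algorithm at $\theta=\theta^*$, $w=0$.

## 2. Relaxation times as interpolation costs

In this section, we show that vEM and sEM are governed by the same interpolation problem, with different costs.

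For $a\in\mathbb R^K$ and $v\in(\mathbb R^d)^K$, put $\|a\|^2=\sum_k\alpha_ka_k^2$ and $\|v\|^2=\sum_k\alpha_k|v_k|^2$. For functions, $\|\cdot\|$ is the norm of $L^2(q)$ and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. Define operators into $L^2(q)$ by
$$Ra=\mathbb E[a_X\mid Y],\qquad Uv=\mathbb E[v_X\cdot(Y-\mu_X)\mid Y].$$
Their adjoints evaluate a smoothed function and its gradient at the centers:
$$(R^*f)_k=(f*\phi)(\mu_k),\qquad (U^*f)_k=\nabla(f*\phi)(\mu_k).$$

**Proposition 1.** *The operator $D=I-RR^*$ is positive and invertible on mean-zero functions, and $T_{\rm Sink}=\|D^{-1}\|$. The Jacobians of vEM and sEM are $I-U^*U$ and $I-U^*D^{-1}U$, and*
$$\frac1{T_{\rm vEM}}=\min_{\|v\|=1}\|Uv\|^2,\qquad \frac1{T_{\rm sEM}}=\min_{\|v\|=1}\langle Uv,D^{-1}Uv\rangle,\qquad \frac1{T_{\rm oEM}}=\min_{\substack{\|a\|^2+\|v\|^2=1\\ a\text{ centered}}}\|Ra+Uv\|^2. \tag{1}$$
*Moreover, with $f$ ranging over $L^2(q)$,*
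$$T_{\rm vEM}=\max_{\|v\|=1}\ \min_{U^*f=v}\operatorname{Var}f(Y),\qquad T_{\rm sEM}=\max_{\|v\|=1}\ \min_{U^*f=v}\mathbb E\operatorname{Var}(f(Y)\mid X). \tag{2}$$

The Jacobian of sEM is a rewriting of the Hessian formula of Mena et al. (2020). The useful form for us is (2). Both algorithms need a function whose smoothed gradient takes prescribed values at the centers. Vanilla EM pays its total variance, while sEM pays only its variance within components.

Since $I\preceq D^{-1}\preceq T_{\rm Sink}I$, the next statement follows at once from (1).

**Corollary 1.** *For every mixture, $1\le T_{\rm sEM}\le T_{\rm vEM}\le T_{\rm oEM}$ and $T_{\rm vEM}\le T_{\rm Sink}\,T_{\rm sEM}$.*

## 3. A quartic speedup on a chain of Gaussians

Formula (2) suggests looking at long mixtures. There, a function can vary little within each component and a great deal overall.

**Theorem 1.** *Let $d\ge1$, $0<\Delta\le2$, $\tau=e^{\pi^2/\Delta^2}$ and $K\ge\tau^2$. For the mixture with $\mu_k=k\Delta e_1$ and $\alpha_k=1/K$,*
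$$T_{\rm sEM}\le1.015\,\tau\qquad\text{and}\qquad T_{\rm vEM}\ge \frac{c\,\tau^4}{\log\tau},$$
*where $c>0$ is an absolute constant. If $\Delta=2$ and $K$ is large enough, then $T_{\rm sEM}<12$ and $T_{\rm vEM}>950$.*

In particular, $T_{\rm vEM}\ge c'\,T_{\rm sEM}^4/\log(eT_{\rm sEM})$ on this family. With $K=\lceil\tau^2\rceil$, the speedup is at least of order $K^{3/2}/\log K$. The last claim shows that the effect is already large when neighboring centers are two standard deviations apart.

The exponent has a simple origin. Gaussian noise damps the information at frequency $\xi$ by $e^{-\xi^2}$. Every displacement of the centers can be represented with frequencies $|\xi|\le\pi/\Delta$, and sEM sees all of these, so it pays at most $\tau$. A slowly varying displacement is almost a translation of an almost flat density. Vanilla EM detects it through the ripple of that density, which has frequency $2\pi/\Delta$. Doubling the frequency turns $\tau$ into $\tau^4$.

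## 4. The limit of the speedup for arbitrary mixtures

We now show that no arrangement of centers improves on the exponent of the chain. Let $\kappa=\max_k\alpha_k/\min_k\alpha_k$.

**Theorem 2.** *For each $d$ there is a constant $C$ such that, for every $K$, all distinct centers in $\mathbb R^d$ and all positive weights,*
$$T_{\rm vEM}\le C\kappa^5\,T_{\rm sEM}^4\log^C(e\kappa T_{\rm sEM}),\qquad T_{\rm oEM}\le C\kappa^7\,T_{\rm sEM}^6\log^C(e\kappa T_{\rm sEM}).$$

The theorem assumes neither separation nor a bound on the diameter. Applied to the chain, it forces $T_{\rm sEM}\to\infty$ as $\Delta\to0$. Theorems 1 and 2 therefore show that 4 is the optimal exponent for vEM in every dimension.

A general set of centers has no Fourier description, so the proof obtains the exponent in another way. By (2), there are Lagrange functions for the centers whose squared size is about $T_{\rm sEM}$. Their squares have double zeros, and so isolate the displacement of a single center. These squares are Gaussian smoothings with variance about $1/2$. Hence displacements are detectable at *half* the noise variance, at cost $T_{\rm sEM}^2$. A three-lines argument in the noise variance then returns to variance $1$ and squares the cost again.

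Some dependence on the weights is unavoidable.

**Proposition 2.** *Let $d=1$, with centers $(-\Delta,0,\Delta)$ and weights $(\frac{1-\beta}2,\beta,\frac{1-\beta}2)$, where $\beta=e^{-\Delta^2/2}/\Delta$. For all large $\Delta$, we have $T_{\rm sEM}\le18\pi$ and $T_{\rm vEM}\ge c\Delta^4$, where $c>0$ is an absolute constant.*

## 5. Broader implications

The extra curvature of the entropic loss can save polynomially many E-steps. For comparable weights in fixed dimension, it cannot turn an exponentially slow EM into a polynomially fast algorithm. Corollary 1 also shows where the saved work goes. If each E-step is charged $T_{\rm Sink}$ passes over the data, then sEM is never cheaper than vEM. This accounting does not cover warm starts or other solvers for the E-step.

Our results concern local convergence in the population limit. We do not know whether the dependence on $d$ in Theorem 2 is necessary, and we do not claim that the exponent 6 for oEM is sharp.

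## Appendix A. Omitted proofs

### A.1 Proof of Proposition 1

Write $W(a,v)=Ra+Uv$. By Jensen's inequality, $W$ is a contraction, so $UU^*+RR^*\preceq I$. It is injective, because Gaussians with distinct centers and their first derivatives are linearly independent.

The operator $U$ takes values in the mean-zero functions, and $R$ maps centered vectors there. For centered $a\ne0$ we have $\|a\|^2-\|Ra\|^2=\mathbb E\operatorname{Var}(a_X\mid Y)>0$. So $R^*R$ on centered vectors and $RR^*$ on mean-zero functions have a common norm $\sigma<1$. Hence $D$ is invertible on mean-zero functions, with $\|D^{-1}\|=1/(1-\sigma)$.

Differentiate at $(\theta^*,0)$ in the direction $(v,a)$, with $a$ centered, and put $u=Ra+Uv$. The derivative of $r_k$ is $r_k(y)\big(a_k+v_k\cdot(y-\mu_k)-u(y)\big)$. Since $qr_k=\alpha_k\phi(\cdot-\mu_k)$ at the truth,
$$\dot m/\alpha=a-R^*u,\qquad \dot M=v-U^*u.$$
The Jacobians of vEM, oEM and Sinkhorn's algorithm are therefore $I-U^*U$, $I-W^*W$ and $R^*R$, with $a$ restricted to centered vectors. In particular $T_{\rm Sink}=1/(1-\sigma)$.

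For sEM, the implicit function theorem applies because $\sigma<1$. The constraint $\dot m=0$ gives $a=R^*u$, so $Du=Uv$ and the Jacobian is $I-U^*D^{-1}U$. From $UU^*\preceq D$ we get $U^*D^{-1}U\preceq I$. Thus all these Jacobians are self-adjoint with spectrum in $[0,1)$, which proves (1).

In (2) we may take $f$ to have mean zero, since $U^*1=0$. Then $\operatorname{Var}f(Y)=\langle f,f\rangle$ and $\mathbb E\operatorname{Var}(f(Y)\mid X)=\langle f,Df\rangle$. For $A\in\{I,D\}$, the least-norm formula gives
$$\min_{U^*f=v}\langle f,Af\rangle=\langle v,(U^*A^{-1}U)^{-1}v\rangle.$$
Maximizing over $v$ proves (2). ∎

### A.2 Proof of Theorem 1

In this proof $\phi$ is univariate and constants are absolute. Let $p(y)=\Delta\sum_{k=1}^K\phi(y-k\Delta)$, so that $Y_1$ has density $p/(K\Delta)$. By Poisson summation,
$$p(y)\le\Theta(y):=\Delta\sum_{k\in\mathbb Z}\phi(y-k\Delta)=1+2\sum_{n\ge1}\tau^{-2n^2}\cos(2\pi ny/\Delta).$$
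Since $\tau^{-2}\le e^{-\pi^2/2}<0.0072$, we have $|\Theta-1|\le0.015$.

*Upper bound for sEM.* Fix $v$. For each coordinate $i$, let
$$S_i(x)=\sum_{k=1}^Kv_{k,i}\,\frac{\sin(\pi(x/\Delta-k))}{\pi(x/\Delta-k)}.$$
Then $S_i(k\Delta)=v_{k,i}$ and $\|S_i\|_2^2=\Delta\sum_kv_{k,i}^2$, and $\widehat S_i$ is supported in $[-\pi/\Delta,\pi/\Delta]$. Define $g_i$ by $\widehat g_i(\xi)=e^{\xi^2/2}\widehat S_i(\xi)$. This function is real, smooth and bounded, with $g_i*\phi=S_i$ and $\|g_i\|_2^2\le\tau\|S_i\|_2^2$. Put
$$f(y)=\int_0^{y_1}g_1(x)\,dx+\sum_{i\ge2}y_i\,g_i(y_1).$$
Then $U^*f=v$. Given $X$, the $d$ summands are uncorrelated. Applying the Gaussian Poincaré inequality to the first summand gives
$$\mathbb E\operatorname{Var}(f(Y)\mid X)\le\sum_i\mathbb E\,g_i(Y_1)^2\le\frac{1.015}{K\Delta}\sum_i\|g_i\|_2^2\le1.015\,\tau\|v\|^2.$$
The bound on $T_{\rm sEM}$ follows from (2).

*Lower bound for vEM.* Let $\Lambda=(K+1)\Delta$ and $\omega=\pi/\Lambda$. Then $\Lambda\ge8$ and $\omega\le\pi\Delta^{-1}\tau^{-2}$. Put $s_k=\sin(\omega k\Delta)$ for $k\in\mathbb Z$, and take $v_k=s_ke_1$. With $J(y)=\Delta\sum_{k=1}^Ks_k\phi(y-k\Delta)$, we have
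$$\|v\|^2=\frac{K+1}{2K}\ge\frac12,\qquad \|Uv\|^2=\frac1{K\Delta}\int_{\mathbb R}\frac{J'^2}p.$$

Let $J_\infty$ be the same sum as $J$, taken over all $k\in\mathbb Z$. By Poisson summation,
$$J_\infty(y)=\sum_{n\in\mathbb Z}e^{-\xi_n^2/2}\sin(\xi_ny),\qquad \xi_n=\omega+2\pi n/\Delta.$$
For $n\ne0$ we have $\xi_n^2/2\ge2\big(n^2-|n|/(K+1)\big)\log\tau\ge2n^2\log\tau-|n|$. Therefore
$$|J_\infty'|\le\omega+C\Delta^{-1}\tau^{-2}\le C'\Delta^{-1}\tau^{-2}.$$

It remains to control the ends of the chain. Let $\varrho(y)$ be the distance from $y$ to $\{0,\Lambda\}$. Suppose either that $y\in[0,\Lambda]$ and $k\notin\{1,\dots,K\}$, or that $y\notin[0,\Lambda]$ and $k\in\{1,\dots,K\}$. Then $0$ or $\Lambda$ lies in the closed interval between $y$ and $k\Delta$. Hence $|y-k\Delta|\ge\varrho(y)$ and $|s_k|\le\omega|y-k\Delta|$.

For $y\in[0,\Lambda]$, summing these bounds gives $|J'-J_\infty'|\le C\omega e^{-\varrho^2/4}$. On this interval we also have $p\ge2\phi(4)$, because at least $2/\Delta$ centers lie within distance 4 of $y$. For $y\notin[0,\Lambda]$, the Cauchy–Schwarz inequality gives
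$$\frac{J'(y)^2}{p(y)}\le\Delta\sum_{k=1}^Ks_k^2(y-k\Delta)^2\phi(y-k\Delta)\le C\omega^2e^{-\varrho(y)^2/4}.$$
Integrating over both regions,
$$\|Uv\|^2\le\frac C{K\Delta}\big(\Lambda\Delta^{-2}\tau^{-4}+\omega^2\big)\le C'\tau^{-4}\log\tau.$$
The bound on $T_{\rm vEM}$ follows from (1).

*The case $\Delta=2$.* Here $\tau<11.8$, so $T_{\rm sEM}<12$. For vEM take $v_k=e_1$ for all $k$, so that $\|Uv\|^2=(K\Delta)^{-1}\int p'^2/p$. As above, $|p-\Theta|+|p'-\Theta'|\le Ce^{-\varrho^2/4}$ on $[0,\Lambda]$, and $p'^2/p\le Ce^{-\varrho^2/4}$ elsewhere. As $K\to\infty$, $\|Uv\|^2$ therefore tends to the average of $\Theta'^2/\Theta$ over one period. This average is at most
$$\frac{2\pi^2}{0.985}\sum_{n\ge1}n^2e^{-\pi^2n^2}<1.04\times10^{-3}<\frac1{950}.\qquad∎$$

### A.3 Proof of Theorem 2

Here and in Appendix B, $C$ denotes constants depending only on $d$. Set
$$B=\kappa T_{\rm sEM}\ge1,\qquad \delta=\frac1{100\log(eB)},\qquad t=\frac1{2+8\delta},\qquad \lambda=\frac{t-\delta}{1-\delta}.$$
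Since $t-\delta\ge\frac12-3\delta$, we have $1/\lambda\le2+13\delta$. We write $x\lesssim y$ for $x\le C\delta^{-C}y$. Let $\rho(y)=\min_j|y-\mu_j|$. On $\mathbb C^d$, the dot product is bilinear and $|\cdot|$ is the Hermitian norm. For $\operatorname{Re}s>0$, let $\phi_s(z)=(2\pi s)^{-d/2}e^{-z\cdot z/(2s)}$.

Fix $(a,v)\ne0$. Put $c_j=\alpha_j(a_j,v_j)\in\mathbb R^{1+d}$ and $|c|^2=\sum_j|c_j|^2$, and define
$$g_s(y)=\sum_j\alpha_j\Big(a_j+\frac{v_j\cdot(y-\mu_j)}s\Big)\phi_s(y-\mu_j). \tag{3}$$
Thus $g_1=q\,(Ra+Uv)$. Let $A=B$ if $a=0$, and $A=B^{3/2}$ otherwise.

*Step 1: recovering the coefficients from $g_t$.* Lemma A1 provides entire functions $F_k$ with $F_k(\mu_j)=\mathbf 1_{j=k}$ and $|\nabla F_k(\mu_k)|\le C\sqrt B$. For each $k$ with $c_k\neq0$, let
$$G_k(z)=F_k(z)^2\,\big(b_0+b\cdot(z-\mu_k)\big)\,e^{-\delta(z-\mu_k)\cdot(z-\mu_k)}, \tag{4}$$
where $(b_0,b)\in\mathbb R^{1+d}$ is determined by
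$$\big(b_0,\ b+2b_0\nabla F_k(\mu_k)\big)=c_k/|c_k|.$$
The pair $(G_k,\nabla G_k)$ equals $c_k/|c_k|$ at $\mu_k$ and vanishes at every other center. If $a=0$, then $b_0=0$ and $|b|=1$. In general $|(b_0,b)|\le C\sqrt B$. In both cases $B\,|(b_0,b)|\le CA$.

By Lemma A3, $G_k=h_k*\phi_t$ on $\mathbb R^d$, where
$$|h_k(y)|\lesssim A\,e^{0.6\rho(y)^2-\delta|y-\mu_k|^2/8}.$$
Since $0.6<1/(2t)$, we may differentiate under the integral to obtain
$$|c_k|=\sum_j\alpha_j\big(a_jG_k(\mu_j)+v_j\cdot\nabla G_k(\mu_j)\big)=\int h_kg_t\lesssim A\int e^{-\delta|y-\mu_k|^2/8}\,e^{0.6\rho(y)^2}|g_t(y)|\,dy.$$
Square and sum over $k$. The adjoint of the bound (6) in Lemma A2 gives
$$|c|\lesssim A\,\|e^{0.6\rho^2}g_t\|_2.$$

*Step 2: passing from $g_t$ to $g_1$.* By Lemma A4, the last display implies $|c|\lesssim A|c|^{1-\lambda}\|g_1\|_2^\lambda$. Since $1/\lambda\le3$, it follows that $|c|\lesssim A^{1/\lambda}\|g_1\|_2$. Moreover $A^{1/\lambda}\le A^2B^{20\delta}\le eA^2$. Hence
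$$|c|^2\lesssim A^4\|g_1\|_2^2.$$

*Step 3: restoring the weights.* Lemma A2 gives $\sup q\lesssim\max_j\alpha_j$, so
$$\|g_1\|_2^2\lesssim(\max_j\alpha_j)\,\|Ra+Uv\|^2.$$
Also $|c|^2\ge(\min_j\alpha_j)(\|a\|^2+\|v\|^2)$. Therefore
$$\|a\|^2+\|v\|^2\lesssim\kappa A^4\|Ra+Uv\|^2.$$
By (1), the case $a=0$ gives $T_{\rm vEM}\lesssim\kappa B^4$, and the general case gives $T_{\rm oEM}\lesssim\kappa B^6$. ∎

### A.4 Proof of Proposition 2

The two outer components give $q(y)\ge(1-\beta)\beta\Delta\,\phi(y)\cosh(\Delta y)$. For $v=(0,1,0)$ and large $\Delta$,
$$\frac{\|Uv\|^2}{\|v\|^2}=\beta\int\frac{y^2\phi(y)^2}{q(y)}\,dy\le\frac1{(1-\beta)\Delta}\int\frac{y^2\,dy}{\cosh(\Delta y)}\le\frac C{\Delta^4}.$$
This proves the bound for vEM.

For sEM, take any $v\ne0$ and let $f(y)=\sum_kv_k\operatorname{sign}(y-\mu_k)$. Then $(U^*f)_j=2\sum_kv_k\phi(\mu_j-\mu_k)$. For large $\Delta$ the smallest weight is $\beta$, so $\alpha_j|v_jv_k|\le\beta^{-1/2}\|v\|^2$. Since $\phi(\Delta)\beta^{-1/2}\to0$, for large $\Delta$ we have
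$$\langle Uv,f\rangle\ge\big(2\phi(0)-12\phi(\Delta)\beta^{-1/2}\big)\|v\|^2\ge\phi(0)\|v\|^2.$$

Given $X=j$, the variance of $\operatorname{sign}(Y-\mu_k)$ is $1$ if $j=k$, and at most $4\phi(\Delta)/\Delta\le2\beta$ otherwise. Its average over $X$ is thus at most $3\alpha_k$, and so $\mathbb E\operatorname{Var}(f(Y)\mid X)\le9\|v\|^2$. By the Cauchy–Schwarz inequality,
$$\langle Uv,D^{-1}Uv\rangle\ge\frac{\langle Uv,f\rangle^2}{\mathbb E\operatorname{Var}(f(Y)\mid X)}\ge\frac{\|v\|^2}{18\pi}.$$
The claim follows from (1). ∎

## Appendix B. Technical results

### B.1 Intermediate results for Theorem 2

We keep the notation of Section A.3. Below, $Z$ and $Z'$ are independent standard Gaussian vectors in $\mathbb R^d$.

**Lemma A1.** *For each $k$ there is an entire function $F_k$ on $\mathbb C^d$, real on $\mathbb R^d$, such that $F_k(\mu_j)=\mathbf 1_{j=k}$ and*
$$|F_k(\mu_j+\zeta)|^2\le B(1+|\zeta|^2)e^{|\zeta|^2}\qquad\text{for all }j\text{ and all }\zeta\in\mathbb C^d. \tag{5}$$
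*In particular, $|\nabla F_k(\mu_k)|\le C\sqrt B$.*

*Proof.* Apply (2) to the vector $v_j=\mathbf 1_{j=k}e_1$, whose squared norm is $\alpha_k$. We obtain $f\in L^2(q)$ with $U^*f=v$ and
$$\sum_j\alpha_j\operatorname{Var}f(\mu_j+Z)\le\alpha_kT_{\rm sEM}.$$
Each of these variances is therefore at most $B$. Let $F_k=\partial_1(f*\phi)$. This function is entire and has the required values at the centers. Furthermore,
$$F_k(\mu_j+\zeta)=\mathbb E\big[f(\mu_j+Z)\,(Z_1-\zeta_1)e^{\zeta\cdot Z-\zeta\cdot\zeta/2}\big].$$
The factor multiplying $f$ has mean zero and second absolute moment $(1+|\zeta_1|^2)e^{|\zeta|^2}$. The Cauchy–Schwarz inequality gives (5), and Cauchy's estimates give the gradient bound. ∎

The next lemma shows that the centers cannot be crowded. This is why Theorem 2 does not depend on $K$.

**Lemma A2.** *Every ball of radius 1 contains at most $C\log^d(eB)$ centers. Consequently, for $0<\gamma\le1$ and $x\in\mathbb R^K$,*
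$$\sup_y\sum_je^{-\gamma|y-\mu_j|^2}\lesssim\gamma^{-d/2},\qquad \Big\|\sum_jx_je^{-\gamma|\cdot-\mu_j|^2}\Big\|_2\lesssim\gamma^{-d/2}|x|. \tag{6}$$

*Proof.* Suppose that $\mu_1,\dots,\mu_N$ lie in such a ball. By (5), $|F_k|\le C\sqrt B$ on the polydisc of radius 4 around $\mu_1$. Let $P_k$ be the Taylor polynomial of $F_k$ at $\mu_1$ of total degree $n$. For $j\le N$ we have $|\mu_j-\mu_1|\le2$, so Cauchy's estimates give
$$|P_k(\mu_j)-F_k(\mu_j)|\le C\sqrt B\sum_{l>n}(l+1)^{d-1}2^{-l}\le C\sqrt B\,(2/3)^n.$$
This is at most $1/(2N)$ for some $n\le C\log(eBN)$. The matrix $(P_k(\mu_j))_{j,k\le N}$ is then strictly diagonally dominant, so $P_1,\dots,P_N$ are linearly independent. Hence
$$N^{1/d}\le n+1\le C\log(eB)+C\log N.$$
Since $C\log N\le\frac12N^{1/d}+C'$, the first claim follows.

Summing over a grid of cubes of diameter 1 gives the first bound in (6). For the second, write $E_j=e^{-\gamma|\cdot-\mu_j|^2}$ and integrate the inequality $(\sum_jx_jE_j)^2\le(\sum_jE_j)(\sum_jx_j^2E_j)$. ∎

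**Lemma A3.** *The function $G_k$ in (4) equals $h*\phi_t$ on $\mathbb R^d$ for a function $h$ satisfying*
$$|h(y)|\lesssim B\,|(b_0,b)|\,e^{0.6\rho(y)^2-\delta|y-\mu_k|^2/8}.$$

*Proof.* By linearity, assume $|(b_0,b)|=1$. Let $x,\eta\in\mathbb R^d$. Apply (5) at the center nearest to $x$, and bound the affine factor in (4) by $(1+|z-\mu_k|^2)^{1/2}$. Using $1+r^2\le\delta^{-1}e^{\delta r^2}$ in both places, we find
$$|G_k(x+i\eta)|\lesssim B\exp\Big((1+\delta)\rho(x)^2+\big(1+\tfrac52\delta\big)|\eta|^2-\tfrac\delta2|x-\mu_k|^2\Big). \tag{7}$$
Define
$$h(y)=\int_{\mathbb R^d}G_k(y+i\eta)\,\phi_t(\eta)\,d\eta.$$
Recall that $1/(2t)=1+4\delta$ and $\rho(x)\le|x-\mu_k|$. By (7), this integral converges absolutely, as does
$$(h*\phi_t)(x)=\mathbb E\,G_k\big(x+\sqrt t\,(Z+iZ')\big).$$
The law of $Z+iZ'$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $h*\phi_t=G_k$.

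To bound $h$, fix $u\in\mathbb R^d$ and shift the contour from $\eta$ to $\eta-iu$. The Gaussian decay of the integrand, which follows from (7), justifies the shift. We get
$$|h(y)|=\Big|\int G_k(y+u+i\eta)\,\phi_t(\eta-iu)\,d\eta\Big|\lesssim B\exp\Big((1+\delta)\rho(y+u)^2+(1+4\delta)|u|^2-\tfrac\delta2|y+u-\mu_k|^2\Big).$$
Choose $u$ so that $y+u$ is the midpoint of $y$ and its nearest center. Then $|u|=\rho(y)/2$ and $\rho(y+u)\le\rho(y)/2$. Since $\rho(y)\le|y-\mu_k|$, we also have $|y+u-\mu_k|\ge|y-\mu_k|/2$. Finally $(2+5\delta)/4\le0.6$, which proves the bound. ∎

The function $h$ may grow rapidly away from the centers. The last lemma absorbs this growth with no loss in the exponent $\lambda$.

**Lemma A4.** *The functions in (3) satisfy $\|e^{0.6\rho^2}g_t\|_2\lesssim|c|^{1-\lambda}\|g_1\|_2^{\lambda}$.*

*Proof.* On the strip $\delta\le\operatorname{Re}s\le1$, define
$$\Psi_s(y)=\exp\Big(\frac{(s^{-1}-s)\,\rho(y)^2}2\Big)\,g_s(y).$$

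We first bound $\Psi_s$ on the whole strip. Put $\gamma=\delta/(2+2|s|^2)$. Both $\operatorname{Re}\frac1{2s}$ and $\operatorname{Re}\frac s2$ are at least $\gamma$. Since $|y-\mu_j|\ge\rho=\rho(y)$ for every $j$,
$$\operatorname{Re}\Big[\frac{(s^{-1}-s)\rho^2}2-\frac{|y-\mu_j|^2}{2s}\Big]=-\big(|y-\mu_j|^2-\rho^2\big)\operatorname{Re}\frac1{2s}-\rho^2\operatorname{Re}\frac s2\le-\gamma|y-\mu_j|^2.$$
Using $|s|\ge\delta$ to bound the prefactors in (3), we obtain
$$|\Psi_s(y)|\lesssim\sum_j|c_j|\,(1+|y-\mu_j|)\,e^{-\gamma|y-\mu_j|^2}\lesssim\gamma^{-1/2}\sum_j|c_j|\,e^{-\gamma|y-\mu_j|^2/2}.$$
By (6), $\|\Psi_s\|_2\lesssim(1+|s|)^{d+1}|c|$.

On the line $\operatorname{Re}s=1$ we have $\operatorname{Re}(s^{-1}-s)\le0$. There we also have $\widehat g_s(\xi)=e^{-(s-1)|\xi|^2/2}\,\widehat g_1(\xi)$, with a multiplier of modulus one. Plancherel's theorem gives $\|\Psi_s\|_2\le\|g_s\|_2=\|g_1\|_2$.

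Let $\psi$ be bounded and compactly supported, with $\|\psi\|_2\le1$. The function
$$\Phi(s)=e^{s^2}\int\Psi_s\,\psi$$
is holomorphic on a neighborhood of the strip. Since $|e^{s^2}|\le e^{1-(\operatorname{Im}s)^2}$ on the strip, we have $|\Phi|\lesssim|c|$ throughout it, and $|\Phi|\le e\|g_1\|_2$ on its right edge. As $t=(1-\lambda)\delta+\lambda$, Hadamard's three-lines theorem gives $|\Phi(t)|\lesssim|c|^{1-\lambda}\|g_1\|_2^\lambda$. Taking the supremum over $\psi$ yields the same bound for $\|\Psi_t\|_2$. Finally, $t\le\frac12$ implies $(t^{-1}-t)/2\ge\frac34>0.6$, so $|\Psi_t|\ge e^{0.6\rho^2}|g_t|$. ∎
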